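# The gradient-scaled trust-region radius on sums of exponentials: maximum margin and a threshold at $e$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rieussec and Bastin observe that on $f(x)=e^{-x}$ the radius of the uncapped gradient-scaled rule converges to $\ln\gamma_3$ when the expansion factor $\gamma_3$ is below $e$, and oscillates when it is above. We ask what this limit measures in higher dimension and what the threshold decides. On the exponential loss of a separable data set, the limit measures the margin and the threshold decides which classifier is found.

For $\gamma_3<e$, and under a settling condition on the run, the steps converge to $\ln\gamma_3$ times the hard-margin support vector machine. The radius tends to $\ln\gamma_3$ divided by the maximum margin, and the loss contracts by the data-independent factor $1/\gamma_3$. The transition is abrupt. On a two-point data set, every run attains the maximum margin if $\gamma_3<e$, and no run attains more than an arbitrarily small fraction of it if $\gamma_3>e$.

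The settling condition cannot be dropped: for each $\gamma_3\in(1,e)$ we construct a run with periodic steps and a wrong limit direction. One additional acceptance test, free of constants of the problem, removes such runs. With it, the method maximises the margin for all data, starting points and initial radii if and only if $\gamma_3<e$.

Trust-region methods · Radius update rules · Exponential loss · Implicit bias · Maximum margin

## 1 Introduction

When the infimum of an objective is not attained, a descent method sends its iterates to infinity, and its output is the direction in which they leave. The standard instance is

$$f(x)=\sum_{i=1}^n\beta_i\,e^{-a_i^\top x},\qquad x\in\mathbb R^p,\quad \beta_i>0, \tag{1.1}$$

where the $a_i$ are feature vectors multiplied by their labels. Every direction that separates the data drives $f$ and $\nabla f$ to zero, so first-order convergence theory cannot tell these directions apart.

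**The selection problem.** The gradient-scaled rule of Fan and Yuan [4] sets $\Delta_k=\mu_k\|g_k\|$ and multiplies $\mu_k$ by $\gamma_3>1$ after a long, very successful step. Rieussec and Bastin [11, §3.3] run it on $e^{-x}$ and find three regimes for the radius, according to the sign of $\gamma_3-e$. A line offers only one direction of escape, so nothing else is at stake there. Their numerical study [12] recommends this rule, and attributes the length of the steps to the rule and their direction to the model. We show that on (1.1), with the exact Hessian throughout, $\gamma_3$ controls the direction.

**Contributions and outline.** Section 3 collects estimates for a single trust-region step. Section 4 treats $\gamma_3<e$. It identifies the only possible limit of the steps, gives equivalent conditions for reaching it, and proves convergence from every starting point when $\gamma_3$ and $\Delta_0$ are small enough. Section 5 shows that the margin can collapse as soon as $\gamma_3\ge e$. Section 6 constructs the exceptional runs. Section 7 removes them and proves the unconditional threshold theorem.

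**What is new here.** The rule and the one-dimensional computation come from [4, 11]. The weighted least-squares form of the model is familiar from boosting [5]. The use of $\|\nabla f\|/f$ as a potential is due to Ji and Telgarsky [7], for gradient descent. The estimates that make it a potential for trust-region steps (Lemmas 3.3 and 3.4) and the results of Sections 4–7 are, to our knowledge, new.

**Relation to existing work.** Soudry et al. [14] proved that gradient descent selects the maximum-margin direction. Let $\sigma$ be the maximum margin and $R=\max_i\|a_i\|$. Ji and Telgarsky [7] obtain a margin gap $O(1/k)$ with normalised steps, whose asymptotic length is at most $\sigma/R^2$. Faster margin rates are known for methods designed for the purpose [6, 15], and fast decrease of the loss is known for growing stepsizes [1, 8].

Analyses of trust-region steps on such losses [3, 9] concern function values. They use radii of order $1/R$, on which the Hessian changes by a bounded factor. The radius studied here reaches $\ln\gamma_3/\sigma$, which can exceed both scales by an arbitrary factor, and the rule is told neither $\sigma$ nor $R$.

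That a cycle can prevent margin maximisation was shown for AdaBoost by Rudin, Daubechies and Schapire [13]. The cycles of Section 6 are the counterpart for trust regions, obtained by a different construction.

## 2 Background and standing assumptions

The *margin* of $x\ne0$ is $\operatorname{mg}(x)=\min_i a_i^\top x/\|x\|$.

**Assumption f.Sep** (separable data). The objective is (1.1), the $a_i$ span $\mathbb R^p$, and $\sigma:=\max_{x\neq0}\operatorname{mg}(x)>0$.

Spanning is a normalisation, since one may restrict $f$ to the span of the data. The maximum margin is attained at a unique unit vector $u$. The vector $w^*=u/\sigma$ solves the hard-margin problem $\min\{\|w\|: a_i^\top w\ge1\ \forall i\}$. Comparing $f$ with its largest term gives

$$\sup_x\ \bigl|\ln f(x)+\min_i a_i^\top x\bigr|<+\infty. \tag{2.1}$$

### 2.1 The method

Write $f_k$, $g_k$, $H_k$ for the value, gradient and Hessian at $x_k$. Then $H_k\succ0$. The step $s_k$ is the minimiser of $g_k^\top s+\frac12s^\top H_ks$ over $\|s\|\le\Delta_k$, and $\rho_k$ is the ratio of actual to predicted reduction. We set $x_{k+1}=x_k+s_k$ if $\rho_k\ge\eta$, and $x_{k+1}=x_k$ otherwise.

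The constants satisfy $0<\eta\le\eta_1\le\eta_2<1$ and $0<\gamma_1\le\gamma_2<1<\gamma_3$. An iteration with $\rho_k\ge\eta_2$ is *very successful*. Throughout,

$$c:=\ln\gamma_3 .$$

**Update R-grad** (uncapped, as in [11]). The radius is $\Delta_k=\mu_k\|g_k\|$, with

$$\mu_{k+1}\in\begin{cases}[\gamma_1\mu_k,\gamma_2\mu_k],&\rho_k<\eta_1,\\ [\gamma_2\mu_k,\mu_k),&\eta_1\le\rho_k<\eta_2,\\ \{\gamma_3\mu_k\},&\rho_k\ge\eta_2\text{ and }\|s_k\|>\frac12\Delta_k,\\ \{\mu_k\},&\text{otherwise.}\end{cases}$$

### 2.2 Weights and the settling condition

At a point $x$, let $\pi_i=\beta_ie^{-a_i^\top x}/f(x)$ be the share of the loss carried by the $i$-th term, and let $\mathbb E$ denote averaging over $i$ with these weights. Put

$$\bar a=\mathbb E[a]=-\frac{\nabla f}{f},\qquad G=\|\bar a\|,\qquad \Sigma=\mathbb E[(a-\bar a)(a-\bar a)^\top].$$

Since $u^\top a_i\ge\sigma$ for all $i$,

$$\sigma\le u^\top\bar a\le G\le R,\qquad \|\bar a-\sigma u\|^2\le G^2-\sigma^2 . \tag{2.2}$$

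**Condition C.Set** (settling). $\ \pi(x_{k+1})-\pi(x_k)\to0$.

The condition does not require the weights to converge, and it does not mention $u$.

## 3 One step, whatever the radius rule

Fix $x$ and $\Delta>0$, and let $s$ be the step. A superscript $+$ denotes evaluation at $x+s$. In this section $C$ is a positive constant depending only on the data, which may change from line to line. Put

$$t_i=a_i^\top s,\qquad \bar t=\mathbb E[t],\qquad V=\mathbb E[(t-\bar t)^2]=s^\top\Sigma s,\qquad z=\Sigma s,\qquad y=G\Delta .$$

### 3.1 Basic identities

The quadratic model equals $\frac12f(x)\bigl(1+\mathbb E[(1-t)^2]\bigr)$. The optimality conditions [10] provide $\nu\ge0$ with $\nu(\Delta-\|s\|)=0$ and

$$\nu s=\mathbb E[(1-t)a]=(1-\bar t)\bar a-z . \tag{3.1}$$

The inner product with $s$ gives

$$\nu\|s\|^2=\bar t(1-\bar t)-V. \tag{3.2}$$

The predicted reduction is $Pf(x)$, where $P=\bar t-\frac12(\bar t^2+V)>0$. Hence

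$$0<\bar t\le\min\{1,y\},\qquad V\le\tfrac14,\qquad \mathbb E[t^2]\le\bar t\le2P .$$

Define $q_i\ge0$ by $e^{\bar t-t_i}=1-(t_i-\bar t)+q_i$, and let $Q=\mathbb E[q]$. Then

$$\frac{f^+}{f}=e^{-\bar t}(1+Q),\qquad \pi_i^+=\frac{\pi_ie^{\bar t-t_i}}{1+Q},\qquad (1+Q)\,\bar a^+=\bar a-z+\mathbb E[qa]. \tag{3.3}$$

In particular $f^+\ge f/e$. We also need $J=\mathbb E[(t-\bar t)(1-e^{\bar t-t})]$.

**Lemma 3.1.** *The Newton step $s^{\rm N}$ satisfies $1/R\le\|s^{\rm N}\|\le N$, with $N$ depending only on the data. Moreover,*

$$Q\le CV,\qquad J\ge V/C,\qquad \|z\|\le R\sqrt V,$$

$$V/C\le\|\pi^+-\pi\|_1\le C\sqrt V,\qquad |G^+-G|\le C\sqrt V .$$

*Proof.* If $\|s^{\rm N}\|<1/R$, then every $t_i<1$ for that step. Thus $u^\top\mathbb E[(1-t)a]>0$, contradicting (3.1) with $\nu=0$.

A weighted least-squares solution of a system of full column rank is a convex combination of the solutions of its nonsingular square subsystems [2]. Applied to the system $a_i^\top s=1$, this gives $N$.

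Since $\|s\|=\min\{\Delta,\|s^{\rm N}\|\}$, we have $|t_i-\bar t|\le2RN$, and the bounds on $Q$ and $J$ follow. The bound on $z$ follows from $\|\Sigma\|\le R^2$. By (3.3),

$$\|\pi^+-\pi\|_1\le\sqrt V+2Q,\qquad \sum_i(\pi_i-\pi_i^+)(t_i-\bar t)=\frac J{1+Q},$$

which give the two bounds on $\|\pi^+-\pi\|_1$. Finally, $|G^+-G|\le R\|\pi^+-\pi\|_1$. ∎

**Lemma 3.2.** *At a fixed $x$, the quotient $V/\|s\|^2$ is non-increasing in $\Delta$. For every $\Delta$, $V\le C(G-\sigma)$.*

*Proof.* For $\nu>0$, (3.1) makes $s$ a nonzero multiple of $(\Sigma+\nu I)^{-1}\bar a$. Let $\lambda_j$ be the eigenvalues of $\Sigma$, and $\bar a_j$ the coordinates of $\bar a$ in an orthonormal eigenbasis. Then $V/\|s\|^2$ is the mean of the $\lambda_j$ under weights proportional to $\bar a_j^2/(\lambda_j+\nu)^2$. Its derivative in $\nu$ is the covariance of $\lambda$ and $-2/(\lambda+\nu)$ under these weights. This is non-negative, both functions being increasing in $\lambda$.

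As $\Delta$ increases from $0$ to $\|s^{\rm N}\|$, the multiplier decreases from $+\infty$ to $0$ and $s$ varies continuously. Afterwards $s$ is constant. This proves the first claim.

Letting $\nu\to\infty$ gives $V\le N^2\,\bar a^\top\Sigma\bar a/\sigma^2$. By (2.2),

$$u^\top\Sigma u\le\mathbb E[(u^\top a-\sigma)^2]\le R(G-\sigma).$$

Therefore $\bar a^\top\Sigma\bar a\le2\sigma^2u^\top\Sigma u+2R^2\|\bar a-\sigma u\|^2\le C(G-\sigma)$. ∎

### 3.2 Steps of small variance

The next lemma is the central estimate. Part (iii) applies to radii up to any fixed fraction of $1/G$, however large $R\Delta$ may be.

**Lemma 3.3.**

1. *$\rho\ge1-CV/\bar t$.*
2. *$(1-\bar t)^2(G\|s\|-\bar t)\le CV$ and $0\le\min\{1,y\}-\bar t\le CV^{1/3}$.*
3. *For each $b<1$ there are $v_b,\kappa_b>0$ such that $y\le b$ and $V\le v_b$ imply $\|s\|=\Delta$ and $G^+\le G-\kappa_bV$.*

*Proof.* (i) By (3.3), $1-f^+/f\ge\bar t-\frac12\bar t^2-Q\ge P-Q$. Divide by $P\ge\bar t/2$.

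(ii) Let $\bar a^\perp$ be the component of $\bar a$ orthogonal to $s$. By (3.1), $(1-\bar t)\|\bar a^\perp\|\le R\sqrt V$. Also

$$\|s\|^2\|\bar a^\perp\|^2=G^2\|s\|^2-\bar t^2\ge\sigma\|s\|\,(G\|s\|-\bar t).$$

Together with $\|s\|\le N$, these give the first inequality. If $\|s\|=\Delta$, it implies $(\min\{1,y\}-\bar t)^3\le CV$. Otherwise $\nu=0$, and (3.1) gives $1-\bar t\le R\sqrt V/\sigma$.

(iii) Put $r=\mathbb E[q(a-\bar a)]$ and $d=z-r$. Then $\|r\|\le CV$, $s^\top d=J$, and $\bar a^+=\bar a-d/(1+Q)$ by (3.3). By (3.1), $(1-\bar t)\bar a^\top d=\nu J+z^\top d$. Hence

$$(1-\bar t)(1+Q)\bigl((G^+)^2-G^2\bigr)\le-2\nu J-2z^\top d+\|d\|^2=-2\nu J+\|r\|^2-\|z\|^2. \tag{3.4}$$

Suppose $y\le b$. Then (3.1) gives $\nu N\ge(1-b)\sigma-R\sqrt V$, so $\nu\ge(1-b)\sigma/(2N)$ for small $V$. The constraint is therefore active. The right-hand side of (3.4) is at most $CV^2-2\nu V/C$, which for small $V$ is at most a fixed negative multiple of $V$. The claim follows because $0<(1-\bar t)(1+Q)\le C$ and $G^++G\le2R$. ∎

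### 3.3 Steps of small radius

**Lemma 3.4.** *If $R\Delta<1$, then*

$$\|s\|=\Delta,\qquad |\rho-1|\le R\Delta,\qquad f^+\le e^{-\sigma\Delta}f,\qquad G^+\le(1-V/11)\,G .$$

*Proof.* The constraint is active by Lemma 3.1. Since $|t_i|\le R\Delta<1$, the error of the model relative to $f$ is at most $\frac e6\mathbb E|t|^3\le\frac12R\Delta\,\mathbb E[t^2]\le R\Delta P$. This bounds $|\rho-1|$.

Write $q_i=\psi(\bar t-t_i)(t_i-\bar t)^2$, where $\psi(\xi)=\int_0^1(1-\tau)e^{\xi\tau}d\tau$ is increasing. Then $\psi(\bar t-t_i)\le\psi(1+\bar t)\le e^{\bar t}(e-2)$. As $(1-\bar t)e^{\bar t}\le1$,

$$(1-\bar t)\,Q\le\tfrac34V. \tag{3.5}$$

All the $1-t_i$ are positive, so the inner product of (3.1) with $u$ gives $\nu\Delta\ge\sigma(1-\bar t)$. With (3.2) and (3.5),

$$\sigma\Delta\le\bar t-\frac V{1-\bar t}\le\bar t-Q\le\ln\frac f{f^+}.$$

For the last claim, (3.1) and (3.3) give $(1+Q)\bar a^+=\nu s+\bar t\,\bar a+\mathbb E[qa]$. By (3.2) and $\bar t\le G\Delta$, we have $\nu\Delta\le(1-\bar t)G-V/\Delta$. Taking norms and using $(R-G)\Delta\le1-\bar t$,

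$$(1+Q)(G^+-G)\le-\frac V\Delta+(R-G)Q\le-\frac V{4\Delta}.$$

It remains to note that $1/\Delta\ge G$, that $1+Q\le e$ because $f^+\le f$, and that $4e<11$. ∎

## 4 Below the threshold: the radius measures the margin

From now on, constants may also depend on the parameters of the rule and on $\Delta_0$, but not on $x_0$. The constants implicit in $O(\cdot)$ may depend on the run. The quantities $V_k$ and $\bar t_k$ refer to the trial step $s_k$, whether or not it is accepted.

### 4.1 Reduction to the scalar map

**Lemma 4.1.** *For any $\gamma_3>1$, the radii of R-grad lie between two positive constants, and infinitely many steps are accepted. Condition C.Set holds if and only if $V_k\to0$ along the accepted iterations, and then $V_k\to0$ along all iterations.*

*Proof.* Put $\alpha_k=\mu_kf_k=\Delta_k/G_k$. By (2.2) it suffices to bound $\alpha_k$. Let $\delta=\min\{1-\eta_2,c\}/R$.

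If $\Delta_k\le\delta$, Lemma 3.4 shows that the multiplier is expanded, and $\alpha_{k+1}\ge\gamma_3e^{-R\Delta_k}\alpha_k\ge\alpha_k$. Otherwise $\alpha_{k+1}\ge\gamma_1\alpha_k/e\ge\gamma_1\delta/(eR)$. In the other direction, $\alpha_k$ can increase only if $\Delta_k<2N$, and then by a factor at most $\gamma_3$. This proves both bounds. The lower bound excludes an infinite sequence of consecutive rejections.

The equivalence follows from Lemma 3.1. Finally, let $j$ be rejected and let $k$ be the next accepted iteration. Then $x_j=x_k$ and $\Delta_j>\Delta_k$, so Lemma 3.2 gives $V_j\le N^2V_k/\|s_k\|^2\le CV_k$. ∎

**Lemma 4.2.** *There is $v>0$ such that $V_k\le v$ implies $\rho_k\ge\eta_2$ and*

$$y_{k+1}=\frac{\mu_{k+1}}{\mu_k}\,y_k\exp\bigl(-\min\{1,y_k\}+\delta_k\bigr),\qquad|\delta_k|\le CV_k^{1/3}. \tag{4.1}$$

*If $c<1$, put $b=(1+c)/2$ and $\vartheta=e^{-(b-c)/2}<1$. Then $v\le v_b$ can be chosen so that $V_k\le v$ also implies*

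$$y_{k+1}\le\vartheta\max\{b,y_k\}. \tag{4.2}$$

*Proof.* The $y_k$ are bounded below by a positive constant. By Lemma 3.3(ii), so is $\bar t_k$ when $V_k$ is small. Lemma 3.3(i) then gives $\rho_k\ge\eta_2$. Since $y_k=\mu_kf_kG_k^2$, formula (4.1) follows from (3.3), Lemma 3.1 and Lemma 3.3(ii).

The map $\varphi(y)=ye^{c-\min\{1,y\}}$ is increasing, and $\varphi(y)\le e^{c-b}y$ for $y\ge b$. So (4.2) holds once $|\delta_k|\le(b-c)/2$. ∎

The map $\varphi$ is the expansion branch of the scalar recursion in [11]. Its fixed point is $c$, whereas Lemma 3.3(iii) needs $y<1$. These two facts place the threshold at $\gamma_3=e$.

### 4.2 The limit of the steps

**Theorem 4.3.** *Let $\gamma_3<e$. There is $\epsilon>0$, independent of $x_0$, such that the following are equivalent for a run of R-grad:*

1. *Condition C.Set holds;*
2. *$G_k\le\sigma+\epsilon$ for some $k$;*
3. *the sequence $\{s_k\}$ converges;*
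4. *$s_k\to(\ln\gamma_3)\,w^*$.*

*In that case every sufficiently late iteration is very successful with an active constraint, and*

$$\Delta_k\to\frac{\ln\gamma_3}{\sigma},\qquad \frac{f_{k+1}}{f_k}\to\frac1{\gamma_3},\qquad \frac{x_k}{\|x_k\|}\to u,\qquad \sigma-\operatorname{mg}(x_k)=O(1/k).$$

*Proof.* *Step 1: (i) implies (ii), (iv) and the final assertions.* By Lemma 4.1, $V_k\to0$. By (4.2), $y_k\le b$ for all large $k$. Lemmas 3.3(iii) and 4.2 then give, for all large $k$,

$$\rho_k\ge\eta_2,\qquad\|s_k\|=\Delta_k,\qquad \mu_{k+1}=\gamma_3\mu_k,\qquad G_{k+1}\le G_k-\kappa_bV_k. \tag{4.3}$$

In particular $\sum_kV_k<+\infty$. Let $\underline y=\min\{c,\inf_ky_k\}>0$. Taking logarithms in (4.1) and applying the mean value theorem,

$$|\ln(y_{k+1}/c)|\le(1-\underline y)\,|\ln(y_k/c)|+CV_k^{1/3}. \tag{4.4}$$

Hence $y_k\to c$. Since $1-\bar t_k\ge1-b$, Lemma 3.3(ii) gives $\bar t_k=y_k+O(V_k)$. So $\ln(f_k/f_{k+1})=G_k\Delta_k+O(V_k)$, which tends to $c$. Summing and using (2.1),

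$$\sum_{j<k}G_j\Delta_j-O(1)\ \le\ \min_ia_i^\top x_k\ \le\ \sigma\|x_k\|\ \le\ \sigma\sum_{j<k}\Delta_j+O(1).$$

Because $G_j\ge\sigma$, this chain yields

$$\sum_j(G_j-\sigma)\Delta_j<+\infty,\qquad \sigma\|x_k\|-\min_ia_i^\top x_k=O(1). \tag{4.5}$$

Thus $G_k\to\sigma$, which gives (ii). It also gives $\Delta_k\to c/\sigma$ and, by (2.2), $\bar a_k\to\sigma u$. The cosine of the angle between $s_k$ and $\bar a_k$ is $\bar t_k/y_k=1-O(V_k)$. Therefore $s_k\to cw^*$ and $x_k/k\to cw^*$. Dividing the second relation of (4.5) by $\|x_k\|$ gives the rate for the margin.

*Step 2: (ii) implies (i).* By Lemma 3.2, choose $\epsilon_1>0$ such that $G\le\sigma+\epsilon_1$ implies $V\le v$. Let $\overline y$ be the upper bound on $y_k$ provided by Lemma 4.1, and choose $K$ with $\vartheta^K\overline y\le b$. Lemmas 3.1 and 3.2 give

$$G_{j+1}-\sigma\le(G_j-\sigma)+C\sqrt{G_j-\sigma}.$$

So there is $\epsilon>0$ such that $G_k\le\sigma+\epsilon$ implies $G_j\le\sigma+\epsilon_1$ for $k\le j\le k+K$. Then $y_{k+K}\le b$ by (4.2).

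By (4.2) and Lemma 3.3(iii), the run never leaves the region $\{G\le\sigma+\epsilon_1,\ y\le b\}$, and $G$ decreases there by at least $\kappa_bV_j$ at iteration $j$. Hence $V_j\to0$.

*Step 3: (iv) implies (iii), which implies (i).* The first implication is trivial. Suppose $s_k\to s$. Then $x_k=n_k(s+o(1))$, where $n_k\to\infty$ counts the accepted steps. So $\pi_i(x_k)\to0$ unless $i$ minimises $a_i^\top s$. It follows that $V_k\to0$. ∎

The steps can identify the classifier much faster than the iterates do. Let $I=\{i:a_i^\top u=\sigma\}$ index the support vectors.

**Proposition 4.4** (linear convergence of the steps). *Let $\gamma_3<e$ and let C.Set hold. Assume strict complementarity, that is, $\sigma u=\sum_{i\in I}\pi_i^*a_i$ with every $\pi_i^*>0$. Then $s_k\to(\ln\gamma_3)\,w^*$ R-linearly.*

*Proof.* The inner product with $u$ shows that the $\pi_i^*$ sum to one. By (4.5),

$$\sum_{i\in I}\pi_i^*\bigl(a_i^\top x_k-\min_ja_j^\top x_k\bigr)=O(1).$$

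Each term is non-negative, so the weights $\pi_i(x_k)$, $i\in I$, stay away from zero. We drop the index $k$. For $i\in I$ it follows that $t_i-\bar t=O(\sqrt V)$. Hence the projection of $s$ on $B=\operatorname{span}\{a_i-\sigma u:i\in I\}$ is $O(\sqrt V)$. For $i\notin I$, we have $t_i-\bar t\to c\,(a_i^\top w^*-1)>0$, so $\pi_i=O(V)$.

The vector $d=\bar a-\sigma u$ is therefore within $O(V)$ of $B$. The multiplier $\nu$ is bounded by (3.2), and (3.1) gives

$$(1-\bar t)\,\bar a^\top d=\nu s^\top d-z^\top d=O\bigl(\sqrt V\|d\|+V\bigr).$$

Since $u^\top d\ge0$, we have $\|d\|^2\le\bar a^\top d$ and $G^2-\sigma^2\le2\bar a^\top d$. So $\|d\|=O(\sqrt V)$ and $G-\sigma=O(V)$.

By (4.3), $G_k-\sigma$ now decreases geometrically. Geometric bounds follow for $V_k$ by Lemma 3.2, for $y_k-c$ by (4.4), and for $\bar a_k-\sigma u$ by (2.2). They control the length and the direction of $s_k$ as in Step 1 above. ∎

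### 4.3 Convergence from every starting point

**Theorem 4.5.** *If $\ln\gamma_3<\sigma/R$ and $\Delta_0<1/R$, then C.Set holds for every $x_0$, and with it all the conclusions of Theorem 4.3.*

*Proof.* Note that $c<\sigma/R\le1$. Suppose $\Delta_k<1/R$. A rejection decreases the radius. After an accepted step, Lemma 3.4 and the monotonicity of $\Delta e^{-\sigma\Delta}$ on $[0,1/R]$ give

$$\Delta_{k+1}\le\gamma_3\Delta_k\frac{f_{k+1}G_{k+1}}{f_kG_k}\le\gamma_3\Delta_ke^{-\sigma\Delta_k}\le\frac{e^{c-\sigma/R}}R<\frac1R.$$

So Lemma 3.4 applies at every iteration. As $G_k\ge\sigma$, the $V_k$ are summable over the accepted iterations. ∎

For $f(x)=e^{-x}$ one has $\sigma=R=1$, and the hypothesis on $\gamma_3$ is exactly $\gamma_3<e$.

## 5 Above the threshold: collapse of the margin

Suppose the $a_i$ are linearly independent, so that $n=p$. After restriction to the span of the data, this is the generic case when there are at least as many features as examples. The Newton step is then the same at every point: it is the vector $w$ with $a_i^\top w=1$ for all $i$. Its margin is $1/\|w\|$, which may be far below $\sigma$.

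**Theorem 5.1.** *Let $n=p$ and $\gamma_3>e$. Every run of R-grad satisfying C.Set has*

$$\liminf_k\Delta_k\ge\frac2e\|w\|,\qquad \limsup_k\operatorname{mg}(x_k)\le\frac{e^2}{4\|w\|}.$$

*Proof.* By Lemmas 4.1, 4.2 and 3.1, all late iterations are very successful and $G_{k+1}/G_k\to1$. Since $f_{k+1}\ge f_k/e$,

$$\frac{\Delta_{k+1}}{\Delta_k}\ge\frac{\mu_{k+1}}{\mu_k}\cdot\frac{1-o(1)}e .$$

As $\|s_k\|=\min\{\Delta_k,\|w\|\}$, the multiplier is expanded exactly when $\Delta_k<2\|w\|$. At such late iterations the radius grows by at least a fixed factor larger than one. At the others, $\Delta_{k+1}\ge(2/e-o(1))\|w\|$. This proves the first claim, and $\liminf_k\|s_k\|\ge2\|w\|/e$.

With $M=\mathbb E[aa^\top]$, equation (3.1) reads $s=(M+\nu I)^{-1}Mw$. The matrix acting on $w$ is symmetric with spectrum in $(0,1]$, so $w^\top s_k\ge\|s_k\|^2$. Therefore

$$\|x_k\|\ge\frac{w^\top x_k}{\|w\|}\ge\bigl(4e^{-2}-o(1)\bigr)\,k\,\|w\|.$$

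On the other hand, $\min_ia_i^\top x_k\le k+O(1)$ by (2.1) and $f_k\ge e^{-k}f_0$. ∎

**Corollary 5.2** (the transition on two points). *Let $a_1=(1,0)$ and $a_2=(2,\varepsilon)$ with $0<\varepsilon<\frac12$, so that $\sigma=1$.*

1. *If $\gamma_3<e$, every run has $\operatorname{mg}(x_k)\to1$.*
2. *If $\gamma_3=e$, every run with $\Delta_0=\|w\|$ has $\lim_k\operatorname{mg}(x_k)<\varepsilon$.*
3. *If $\gamma_3>e$, every run has $\limsup_k\operatorname{mg}(x_k)<2\varepsilon$.*

*Proof.* Here $w=(1,-1/\varepsilon)$. With $d=a_2-a_1$ we have $\Sigma=\pi_1\pi_2dd^\top$, and (3.1) gives

$$\bigl(\nu+\pi_1\pi_2\|d\|^2\bigr)\,d^\top s=(1-\bar t)\,d^\top\bar a\ge0 .$$

So $t_2\ge t_1$ and $\pi_2^+\le\pi_2$, for every point and radius. The weights converge and C.Set holds for every run. Parts (i) and (iii) follow from Theorems 4.3 and 5.1.

In (ii), the step $w$ has $\rho=2(1-1/e)>1$ and divides the gradient by $e$. The radius is thus constant, and $s_k=w$ for all $k$. ∎

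On these data, replacing $\gamma_3=2$ by $\gamma_3=3$ changes the limiting margin from $1$ to less than $2\varepsilon$, whatever the initialisation.

## 6 Necessity of the settling condition

Theorem 4.5 involves the constant $\sigma/R$, which the user does not know. The next result shows that no fixed $\gamma_3$ makes every run succeed.

**Theorem 6.1.** *Let $1<\gamma_3<e$ and $\varepsilon>0$. There are data satisfying f.Sep and a run of R-grad such that every iteration is very successful, the radius is constant, $f_{k+1}=f_k/\gamma_3$, the steps are periodic, and $\lim_k\operatorname{mg}(x_k)\le\varepsilon\sigma$.*

We prescribe the trajectory and solve for the weights $\beta_i$, which enter the optimality conditions linearly.

Let $h=1-c\in(0,1)$, and fix an integer $T$ with $T(T+1)<e^{(T-1)h/2}$. Index the coordinates of $\mathbb R^T$ modulo $T$, with basis vectors $\mathbf e_j$. Let $Y$ be the subspace of vectors with zero sum, and let $S$ be the shift $(S\xi)_j=\xi_{j+1}$. Define

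$$\omega_j(\xi)=e^{\xi_j}(h+\xi_{j+1}-\xi_j),\qquad \phi(\xi)=\sum_{j=0}^{T-1}\omega_j(\xi),\qquad \Phi(\xi)=\sum_{j=0}^{T-1}\omega_j(\xi)\,S^j\xi .$$

**Lemma 6.2.** *The function $\phi$ takes a negative value on $Y$, and the convex cone generated by $\Phi(Y)$ is $Y$.*

*Proof.* Adding a constant to all coordinates of $\xi$ multiplies $\phi(\xi)$, and $l^\top\Phi(\xi)$ for $l\in Y$, by a positive number. Their signs may therefore be tested on all of $\mathbb R^T$.

Take $\xi_0=0$ and $\xi_i=-Md_i$ for $1\le i<T$, with fixed $d_i>0$ and $M\to\infty$. Then $\omega_0=h-Md_1$, and the other $\omega_j$ are exponentially small. So $\phi(\xi)<0$ for large $M$.

If the cone were not $Y$, there would be $l\in Y\setminus\{0\}$ such that, for every $\xi$,

$$0\le l^\top\Phi(\xi)=\sum_{i=1}^{T-1}l_iD_i(\xi),\qquad D_i(\xi):=\sum_j\omega_j(\xi)(\xi_{j+i}-\xi_j).$$

Along the family above, $M^{-2}l^\top\Phi(\xi)\to d_1\sum_{i\ge1}l_id_i$. The $d_i$ being arbitrary, $l_1,\dots,l_{T-1}$ are non-negative. They are not all zero, since $l\in Y\setminus\{0\}$.

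Now take $\xi_j=-jh/2$ for $0\le j<T$. Then

$$\omega_j=\tfrac h2e^{-jh/2}\quad(j\le T-2),\qquad \omega_{T-1}=\tfrac h2(T+1)e^{-(T-1)h/2}.$$

Writing $\bar\omega$ for their mean, we find

$$D_i(\xi)=\frac{hT}2\sum_{j=T-i}^{T-1}(\omega_j-\bar\omega).$$

By the choice of $T$, $\omega_{T-1}<\omega_0/T<\bar\omega<\omega_0$. The sequence $\omega_j-\bar\omega$ thus starts positive, ends negative, changes sign once and sums to zero. All its proper tail sums are negative. Hence $l^\top\Phi(\xi)<0$, a contradiction. ∎

*Proof of Theorem 6.1.* *The data.* Choose $\xi^1\in Y$ with $\phi(\xi^1)<0$, and set $\beta_1=1$. By Lemma 6.2 there are $\xi^2,\dots,\xi^m\in Y$ and positive $\beta_2,\dots,\beta_m$ with

$$\sum_{r=1}^m\beta_r\Phi(\xi^r)=\mathbf e_0-\mathbf e_1 .$$

Add $\xi^0=0$, for which $\Phi=0$ and $\phi=Th$. Give it a weight $\beta_0$ large enough that $\Lambda=\sum_{r=0}^m\beta_r\phi(\xi^r)>0$, and put $\varsigma=\sqrt{c/\Lambda}$.

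The numbers $\beta_r\phi(\xi^r)$ take both signs. So there are $\zeta_r>0$ with $\sum_r\beta_r\phi(\xi^r)\zeta_r=0$, and after scaling $\zeta_r\ge\varsigma/\varepsilon$. The data are

$$a_{r,j}=(\varsigma,\ S^j\xi^r,\ \zeta_r)\in\mathbb R\times Y\times\mathbb R,\qquad 0\le r\le m,\quad 0\le j<T,$$

with weights $\beta_r$. The last coordinate shows that $\sigma\ge\varsigma/\varepsilon$.

*The trajectory.* Let

$$x_k=\bigl(kc/\varsigma,\ T^{-1}\mathbf 1-\mathbf e_k,\ 0\bigr),\qquad s_k=x_{k+1}-x_k=\bigl(c/\varsigma,\ \mathbf e_k-\mathbf e_{k+1},\ 0\bigr).$$

Then $a_{r,j}^\top x_k=kc-\xi^r_{j+k}$, and

$$-g_k-H_ks_k=e^{-kc}\sum_{r,j}\beta_r\,\omega_{j+k}(\xi^r)\,a_{r,j}=e^{-kc}\bigl(\varsigma\Lambda,\ S^{-k}(\mathbf e_0-\mathbf e_1),\ 0\bigr)=e^{-kc}s_k .$$

Thus $s_k$ solves the subproblem with radius $\|s_k\|=\|s_0\|$. The identity also places every $s_k$ in the span of the data. The $s_k$ span $\mathbb R\times Y\times\{0\}$ and $\zeta_r>0$, so the data span the whole space.

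*The rule.* By the symmetry under $S$, $f_k=e^{-kc}f_0$ and $\|g_k\|=e^{-kc}\|g_0\|$. The ratio $\rho_k$ does not depend on $k$, $\varsigma$ or the $\zeta_r$. As $\beta_0\to\infty$ it tends to $(1-e^{-c})/(c-c^2/2)>1$, so we may take $\beta_0$ with $\rho_k>1$.

Started from $x_0$ with $\Delta_0=\|s_0\|$, the rule then multiplies $\mu_k$ by $e^c$ at every iteration. It keeps the radius constant and generates this trajectory. Finally $x_k/\|x_k\|\to(1,0,0)$, whose margin is $\varsigma\le\varepsilon\sigma$. ∎

Translating the origin only changes the weights, so the run may be taken to start at $x_0=0$.

## 7 A guarded rule and its exact threshold

Along the runs of Section 6, $G_k$ is constant while $V_k$ does not vanish. The following test detects this.

**Update R-grad⁺** (guarded). Proceed as in R-grad whenever

$$G(x_k+s_k)\le\bigl(1-\tfrac13V_k^2\bigr)\,G_k. \tag{7.1}$$

Otherwise reject the step and take $\mu_{k+1}\in[\gamma_1\mu_k,\gamma_2\mu_k]$.

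The test needs no knowledge of the data, since $G=\|\nabla f\|/f$ and $V_k=s_k^\top H_ks_k/f_k-(g_k^\top s_k/f_k)^2$.

**Theorem 7.1.** *R-grad⁺ gives $x_k/\|x_k\|\to u$ for all data satisfying f.Sep, all $x_0$ and all $\Delta_0>0$ if and only if $\gamma_3<e$.*

*When $\gamma_3<e$, the test (7.1) fails only finitely often. Moreover $s_k\to(\ln\gamma_3)\,w^*$, the final assertions of Theorem 4.3 hold, and the convergence of the steps is R-linear under strict complementarity.*

*Proof.* Since $V\le\frac14$, we have $V^2/3\le V/11$. By Lemma 3.4 the test is passed whenever $R\Delta_k<1$. The proof of Lemma 4.1 therefore applies to R-grad⁺ unchanged. As $G_k\ge\sigma$, the test makes $\sum V_k^2$ finite over the accepted iterations. Hence $V_k\to0$, for every $\gamma_3>1$.

*Let $\gamma_3<e$.* Consider indices large enough that $V_k\le v$ and $RV_k/3\le\kappa_b$.

- If $y_k>b$, then either the test fails and $y_{k+1}\le\gamma_2y_k$, or it is passed and $y_{k+1}\le\vartheta y_k$ by (4.2).
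- If $y_k\le b$, the test is passed by Lemma 3.3(iii), and $y_{k+1}\le b$ by (4.2).

So $y_k\le b$ from some index on, and the test never fails again. The tail of the run is a run of R-grad satisfying C.Set, to which Theorem 4.3 and Proposition 4.4 apply.

*Let $\gamma_3\ge e$*, and take the data of Corollary 5.2. If $\gamma_3=e$, the run of part (ii) has $V_k=0$ and constant $G_k$, so it is also a run of R-grad⁺.

If $\gamma_3>e$, note that $G=\|a_1+\pi_2(a_2-a_1)\|$ is convex in $\pi_2$, with slope $1$ at $\pi_2=0$. Since $\pi_2^+\le\pi_2$, Lemma 3.1 gives

$$G-G^+\ge\pi_2-\pi_2^+\ge V/C .$$

As $V_k\to0$, the test is eventually always passed. Corollary 5.2(iii) applies to the tail. In both cases the margin does not tend to $\sigma$. ∎

Table 1 gathers the results.

| Rule | Expansion factor | Scope | Limiting margin | Result |
|---|---|---|---|---|
| R-grad | $\ln\gamma_3<\sigma/R$ | all data, $\Delta_0<1/R$ | $\sigma$ | Thm. 4.5 |
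| R-grad | $\gamma_3<e$ | all data, under C.Set | $\sigma$ | Thm. 4.3 |
| R-grad | $\gamma_3<e$ | some data, some runs | at most $\varepsilon\sigma$ | Thm. 6.1 |
| R-grad⁺ | $\gamma_3<e$ | all data, all runs | $\sigma$ | Thm. 7.1 |
| both | $\gamma_3>e$ | two points, all runs | below $2\varepsilon\sigma$ | Cor. 5.2, Thm. 7.1 |

*Table 1. The margin selected by the gradient-scaled radius.*

## 8 Conclusion

The constants $\ln\gamma_3$ and $e$ of the example in [11] persist in every dimension. A step on (1.1) can divide the loss by at most $e$. When $\gamma_3<e$, the decay of the gradient can balance the growth of the multiplier. The radius then stabilises below $\|w^*\|$, the constraint stays active, and the Euclidean ball steers the steps towards the maximum-margin direction. When $\gamma_3>e$, that balance is impossible, and the radius can grow to the length of a Newton step with a poor margin. Near a strong minimiser one wants the constraint to become inactive; here its permanent activity is what selects the solution.

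**Open questions.** We do not know whether runs violating C.Set can fill a set of initial conditions of positive measure. Our rates are asymptotic, with constants that depend on the data, and are not complexity bounds. The proofs also use the exponential loss and exact subproblem solutions, so the logistic loss and truncated conjugate gradients remain to be treated.
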